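# BIAS-OPTIMAL ESTIMATION OF CONTRASTS IN STRUCTURED LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mili and Coakley found the highest breakdown point available in a structured regression and asked how the structure affects the maximum bias. For each linear contrast we construct one equivariant functional, free of tuning constants, whose maximum bias is exactly minimax for every design distribution, every symmetric unimodal error law and every amount of gross-error or replacement contamination. The functional is told none of the three. For median-zero errors with continuous, strictly increasing distribution functions, it is optimal among Fisher consistent functionals. Finite-sample bounds are given. Under replacement contamination, with an integrable design and a common bounded symmetric unimodal error density, a single fitted vector can be optimal for all contrasts at all small levels if and only if the design lies on $p$ lines through the origin. For networks of difference measurements with a common symmetric unimodal error law, the optimal bias is determined by a minimum cut. When such a network is known and only responses are corrupted, a polynomial-time estimator attains this bias as replication grows.

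*Key words and phrases.* Structured regression, reduced position, minimax bias, local breakdown point, median of slopes, minimum cut.

## 1. Introduction.

The breakdown point tells how much contamination an estimator survives, and the maximum bias curve tells how wrong it can be before then. For location, Huber (1964) showed that one estimator has the best possible curve. The median is minimax at every symmetric unimodal law and every contamination level, and it needs to know neither. Martin, Yohai and Zamar (1989) proved a similar result for the median of slopes in the model

$$y=\mathbf x^t\boldsymbol\theta+e,\qquad \boldsymbol\theta\in\mathbb R^p, \tag{1.1}$$

when $p=1$.

For $p\ge2$ the known results are weaker. Martin, Yohai and Zamar (1989) and Yohai and Zamar (1993) found minimax estimators within restricted classes. Many residual-based estimators have a bias of order $\sqrt\varepsilon$ at contamination level $\varepsilon$ [He (1991)], whereas the lower bound of He and Simpson (1993) is of order $\varepsilon$. The projection estimates of Maronna and Yohai (1993) come within a factor of about 2 of that bound. This remains the benchmark in the account of Adrover and Ruiz (2025). Berrendero and Zamar (2001) computed the curves of particular estimators at nonelliptical designs, and Gao (2020) obtained optimal rates from regression depth.

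Replicated, categorical and sparse designs raise a further difficulty, because they put positive mass on hyperplanes. Mili and Coakley (1996) showed that if $M$ of the $n$ design rows lie on a hyperplane through the origin, the best breakdown point is $[(n-M+1)/2]/n$. Their D-estimators attain it once they are tuned with $M$. They left open the effect of such reduced position on the bias curve. They also pointed to local breakdown, which treats the parts of $\boldsymbol\theta$ separately [Mili, Cheniae and Rousseeuw (1994); see also Müller (1995), and Halder et al. (2025) for noiseless data].

This paper shows that Huber's theorem holds in full in regression, provided that one estimates one contrast $\mathbf c^t\boldsymbol\theta$ at a time. We construct a functional $T_{\mathbf c}$ whose maximum bias equals the lower bound, with factor 1, for all designs, all symmetric unimodal errors and all contamination levels at once (Theorem 5.1). If the design, the error law and the level were known, the midrange of the compatible values of $\mathbf c^t\boldsymbol\theta$ would do this. The content of the theorem is that such knowledge is worth nothing. Treating contrasts separately is also necessary: under the assumptions of Theorem 5.4, no single fitted vector is optimal for all of them unless the model splits into $p$ one-parameter problems.

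The construction uses medians of slopes along lines in the parameter space. These medians are the ingredients of the projection estimates, and the sign counts behind them are those of regression depth [Rousseeuw and Hubert (1999)]. What is new is the way they are combined. We do not select a best fit. We attach an interval to every fit and show that all these intervals have a common point. The last step is the device of McShane (1934), and the comparison of fits in pairs is in the spirit of Birgé (2006).

Section 2 defines the curve that turns out to be optimal, and Section 3 shows that it is a lower bound. Section 4 introduces the estimator, and Section 5 proves that it attains the bound. Section 6 treats networks, and Section 7 lists limitations and open questions.

## 2. Structured designs and their bias curves.

Throughout, $\mathbf c\ne\mathbf 0$ is a given vector, and we call $\mathbf c^t\boldsymbol\theta$ a contrast.

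**DEFINITION 2.1.** A *regression law* $P_{\boldsymbol\theta}$ is a law of $(\mathbf x,y)$ satisfying (1.1) with the following two properties. The law $G$ of $\mathbf x$ is not concentrated on a proper subspace. Given $\mathbf x$, the error has a continuous distribution function $F_{\mathbf x}$ with $F_{\mathbf x}(0)=1/2$. The law is *symmetric* if each $F_{\mathbf x}$ has an even density that is nonincreasing on $[0,\infty)$. It is *strict* if each $F_{\mathbf x}$ is strictly increasing.

No moments are assumed, and $G$ may charge any number of hyperplanes. Put

$$q(\mathbf x,\mathbf v)=|2F_{\mathbf x}(\mathbf x^t\mathbf v)-1|,\qquad Q(\mathbf v)=\int q(\mathbf x,\mathbf v)\,dG(\mathbf x),$$

$$K(\eta)=\{\mathbf v:Q(\mathbf v)\le\eta\},\qquad b_{\mathbf c}(\eta)=\sup\{|\mathbf c^t\mathbf v|:\mathbf v\in K(\eta)\}. \tag{2.1}$$

The degree of reduced position that matters for $\mathbf c$ is

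$$\lambda_{\mathbf c}=\sup\{G(\mathbf x^t\mathbf u=0):\mathbf c^t\mathbf u\ne0\}.$$

When $G$ is the empirical law of $n$ rows we write $\lambda_{\mathbf c}=M_{\mathbf c}/n$. Then $\max_{\mathbf c}M_{\mathbf c}=M$.

**LEMMA 2.1.** *The function $b_{\mathbf c}$ is nondecreasing and right-continuous. It is finite for $\eta<1-\lambda_{\mathbf c}$ and infinite for $\eta>1-\lambda_{\mathbf c}$.*

**PROOF.** Monotonicity is clear. If $\mathbf c^t\mathbf u\neq0$ and $G(\mathbf x^t\mathbf u\ne0)\le\eta$, then $K(\eta)$ contains every multiple of $\mathbf u$, so $b_{\mathbf c}(\eta)=\infty$. This proves the last claim.

Now let $\limsup Q(\mathbf v_k)\le\eta$ and $|\mathbf c^t\mathbf v_k|\to\beta\in[0,\infty]$. Pass to a subsequence for which the subspace $W=\{\mathbf x:\mathbf x^t\mathbf v_k\text{ is bounded}\}$ has the largest possible dimension. Then $|\mathbf x^t\mathbf v_k|\to\infty$ for every $\mathbf x\notin W$, since otherwise a further subsequence would enlarge $W$. We may also assume that $\mathbf x^t\mathbf v_k\to\mathbf x^t\mathbf v$ on $W$ for some $\mathbf v$. Dominated convergence gives

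$$\int_W q(\mathbf x,\mathbf v)\,dG+G(W^c)\le\eta .$$

If $\beta<\infty$, then $\mathbf c\in W$, and $\mathbf v\in K(\eta)$ has $|\mathbf c^t\mathbf v|=\beta$. If $\beta=\infty$, then $\mathbf c\notin W$, and some $\mathbf u\perp W$ has $\mathbf c^t\mathbf u\ne0$ and $G(\mathbf x^t\mathbf u\neq0)\le\eta$. In both cases $b_{\mathbf c}(\eta)\ge\beta$, which gives right-continuity. The second case forces $\eta\ge1-\lambda_{\mathbf c}$, which gives finiteness. □

For a finite design, the whole curve comes from the elemental subsets that Mili and Coakley search in order to find $M$.

**PROPOSITION 2.2.** *If the law is symmetric and $G$ has finite support, the supremum in (2.1) may be restricted to vectors orthogonal to $p-1$ linearly independent support points.*

**PROOF.** Let $\mathbf v\in K(\eta)$ with $\mathbf c^t\mathbf v\neq 0$. For each support point choose $\sigma_i=\pm1$ with $\sigma_i\mathbf x_i^t\mathbf v\ge0$. The polyhedron

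$$\{\mathbf w:\mathbf c^t\mathbf w=\mathbf c^t\mathbf v,\ \sigma_i\mathbf x_i^t\mathbf w\ge0\text{ for all }i\}$$

contains no line, and $Q$ is concave and nonnegative on it. Hence $Q$ attains its minimum there at a vertex [Rockafellar (1970), Corollary 32.3.4]. A vertex is orthogonal to $p-1$ independent support points. □

When $F_{\mathbf x}=F$ for all $\mathbf x$, we write $\psi=2F-1$ and $\psi^{-1}(u)=\sup\{s:\psi(s)\le u\}$.

**EXAMPLE 1 (Normal carriers).** Let the model have an intercept, carriers $N(\boldsymbol\mu,\Sigma)$ and errors $N(0,\sigma^2)$. For given slopes in $\mathbf v$, $Q(\mathbf v)$ is smallest when $\mathbf x^t\mathbf v$ is centered. It then equals $(2/\pi)\arctan(s/\sigma)$, where $s^2$ is the variance of $\mathbf x^t\mathbf v$. So for the $j$th slope and $\eta<1$,

$$b_{\mathbf c}(\eta)=\sigma\,\{(\Sigma^{-1})_{jj}\}^{1/2}\tan(\pi\eta/2).$$

**EXAMPLE 2 (Networks).** Consider a connected graph with $p+1$ nodes, one of them the reference. Each observation measures the difference of the parameters at the two ends of an edge, with a common symmetric unimodal error law. Flow measurements on identical power lines and additive two-way layouts are of this type.

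Let the contrast be $\theta_A-\theta_B$, and let $\gamma$ be the smallest $G$-mass of a cut separating $A$ from $B$. Any $p-1$ independent edges form a forest with two components, and a vector orthogonal to them is constant on each component. Proposition 2.2 therefore gives

$$b_{\mathbf c}(\eta)=\psi^{-1}(\eta/\gamma). \tag{2.2}$$

## 3. Lower bounds for the maximum bias.

### 3.1. *Definitions.*

For $0\le\varepsilon<1$ and $\delta\ge0$ we use the neighborhoods of Rieder (1977),

$$\mathscr N_{\varepsilon,\delta}(P)=\{H:H(A)\ge(1-\varepsilon)P(A)-\delta\text{ for all Borel }A\},$$

and we set

$$\eta=\frac{\varepsilon+2\delta}{1-\varepsilon}.$$

The case $\delta=0$ is the gross-error model. The case $\varepsilon=0$ is the total variation ball, which describes replacement of a fraction $\delta$ of the data. Both carriers and responses may be corrupted.

If $H\in\mathscr N_{\varepsilon,\delta}(P)$ and $|g|\le1$, integration over the level sets of $1+g$ gives

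$$\int g\,dH\ge(1-\varepsilon)\Big(\int g\,dP-\eta\Big). \tag{3.1}$$

**DEFINITION 3.1.** The *maximum bias* of a real functional $T$ is

$$B(T;P_{\boldsymbol\theta})=\sup\{|T(H)-\mathbf c^t\boldsymbol\theta|:H\in\mathscr N_{\varepsilon,\delta}(P_{\boldsymbol\theta})\}.$$

We call $T$ *Fisher consistent* if $T(P_{\boldsymbol\theta})=\mathbf c^t\boldsymbol\theta$ for every strict regression law.

### 3.2. *The bounds.*

Part (a) below is the two-point argument of Huber (1964) and He and Simpson (1993), written for a contrast.

**THEOREM 3.1.**

(a) *Fix $G$ and symmetric unimodal $F_{\mathbf x}$. Every $T$, even one that depends on $G$, $F_{\mathbf x}$, $\varepsilon$ and $\delta$, satisfies $\sup_{\boldsymbol\theta}B(T;P_{\boldsymbol\theta})\ge b_{\mathbf c}(\eta)$.*

(b) *Every Fisher consistent $T$ satisfies $B(T;P_{\boldsymbol\theta})\ge b_{\mathbf c}(\eta)$ at every strict regression law.*

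**PROOF.** Let $\mathbf v\in K(\eta)$ and write $Q=Q(\mathbf v)$.

(a) By symmetry and unimodality, the total variation distance between $P_{\mathbf v}$ and $P_{-\mathbf v}$ is $Q$. Write $(1-\varepsilon)P_{\pm\mathbf v}=\mu+\nu_\pm$, where $\mu$ is the common part and each $\nu_\pm$ has mass $(1-\varepsilon)Q\le\varepsilon+2\delta$. Put $w=(\varepsilon+\delta)/(\varepsilon+2\delta)$, with $w=1$ if $\eta=0$.

The measure $\mu+w(\nu_++\nu_-)$ has mass at most 1. It falls short of each of $(1-\varepsilon)P_{\pm\mathbf v}$ by at most $(1-w)(\varepsilon+2\delta)=\delta$. Any probability $H$ that dominates it lies in both neighborhoods. The number $T(H)$ is at least $|\mathbf c^t\mathbf v|$ away from one of $\pm\mathbf c^t\mathbf v$.

(b) We may assume $\eta>0$, since $K(0)=\{\mathbf 0\}$ for a strict law. Put $\alpha=\delta/\eta$ and $\beta=(\varepsilon+\delta)/\eta$, so that $\alpha+\beta=1-\varepsilon$ and $\alpha\le\beta$.

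Given $\mathbf x$ with $a=\mathbf x^t\mathbf v\ne0$, the events $a(e-a)<0$ and $a(e-a)>0$ have probabilities $(1+q)/2$ and $(1-q)/2>0$, where $q=q(\mathbf x,\mathbf v)$. Multiply $P_{\boldsymbol\theta}$ on these two events by the positive factors

$$1-\varepsilon-\frac{2\alpha q}{1+q}\qquad\text{and}\qquad 1-\varepsilon+\frac{2\beta q}{1-q},$$

and by $1-\varepsilon$ where $a=0$. The two events now have equal conditional mass, and the total mass is $1-\varepsilon+\varepsilon Q/\eta$. Add $\varepsilon(1-Q/\eta)P_{\boldsymbol\theta+\mathbf v}$.

The result $H$ is a strict regression law with parameter $\boldsymbol\theta+\mathbf v$. It falls short of $(1-\varepsilon)P_{\boldsymbol\theta}$ by at most $\alpha Q\le\delta$, so it lies in the neighborhood. Fisher consistency gives $T(H)-\mathbf c^t\boldsymbol\theta=\mathbf c^t\mathbf v$. □

## 4. Line-median estimators.

### 4.1. *Definition.*

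For any law $H$ of $(\mathbf x,y)$, write $r=y-\mathbf x^t\boldsymbol\theta$ and define the imbalance

$$\Delta_H(\boldsymbol\theta,\mathbf v)=H\{(\mathbf x^t\mathbf v)r<0\}-H\{\mathbf x^t\mathbf v\ne0,\ (\mathbf x^t\mathbf v)r\ge0\}.$$

It is the integral of a function with values in $\{-1,0,1\}$. Observations on the hyperplane $\mathbf x^t\mathbf v=0$ do not count.

**DEFINITION 4.1.** Let $\kappa\ge0$. A point $\boldsymbol\theta$ of a line with direction $\mathbf v\neq\mathbf 0$ is a *$\kappa$-median* of that line if $\Delta_H(\boldsymbol\theta,\mathbf v)\le\kappa$ and $\Delta_H(\boldsymbol\theta,-\mathbf v)\le\kappa$.

Every line has a 0-median. Indeed, $\boldsymbol\theta+s\mathbf v$ is one whenever $s$ is a median of the slope $(y-\mathbf x^t\boldsymbol\theta)/\mathbf x^t\mathbf v$ given $\mathbf x^t\mathbf v\ne0$. If that event is null, every point of the line is one.

Let $\mathscr S_\kappa(\boldsymbol\theta)$ be the set of all $\kappa$-medians of all lines through $\boldsymbol\theta$. Let $l(\boldsymbol\theta)$ and $u(\boldsymbol\theta)$ be the infimum and the supremum of $\mathbf c^t\boldsymbol\theta'$ over $\boldsymbol\theta'\in\mathscr S_\kappa(\boldsymbol\theta)$. Put

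$$L_\kappa(H)=\sup_{\boldsymbol\theta}l(\boldsymbol\theta),\qquad U_\kappa(H)=\inf_{\boldsymbol\theta}u(\boldsymbol\theta).$$

**LEMMA 4.1.** *For all $H$, $\kappa$ and $\boldsymbol\theta$,*

$$l(\boldsymbol\theta)\le L_\kappa(H)\le U_\kappa(H)\le u(\boldsymbol\theta). \tag{4.1}$$

**PROOF.** Any two points $\boldsymbol\theta_1,\boldsymbol\theta_2$ lie on a common line. A median of that line belongs to both $\mathscr S_\kappa(\boldsymbol\theta_1)$ and $\mathscr S_\kappa(\boldsymbol\theta_2)$. Hence $l(\boldsymbol\theta_1)\le u(\boldsymbol\theta_2)$, which gives the middle inequality. The other two hold by definition. □

**DEFINITION 4.2.** The *line-median functional* is

$$T_{\mathbf c}(H)=\tfrac12\{L_0(H)+U_0(H)\}.$$

If one of the two terms is infinite, we say that $T_{\mathbf c}$ has broken down and give it the value 0. The *line-median estimator* is $T_{\mathbf c}$ evaluated at the empirical law.

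### 4.2. *Equivariance properties.*

Medians of lines are carried to medians of lines by each of the maps $y\mapsto y+\mathbf x^t\mathbf u$, $y\mapsto sy$ with $s\ne0$, and $\mathbf x\mapsto\mathbf A\mathbf x$ with $\mathbf A$ nonsingular. Thus, short of breakdown, $T_{\mathbf c}$ is regression and scale equivariant. It is also unchanged when $\mathbf x$ and $\mathbf c$ are replaced by $\mathbf A\mathbf x$ and $\mathbf A\mathbf c$. For $p=1$ it reduces to the median of slopes, and in the location model to the median. It is not in general linear in $\mathbf c$.

## 5. Bias bounds of line-median estimators.

### 5.1. *Maximum bias.*

**THEOREM 5.1.** *For every regression law $P_{\boldsymbol\theta}$, every $(\varepsilon,\delta)$ and every $H\in\mathscr N_{\varepsilon,\delta}(P_{\boldsymbol\theta})$, both $L_\kappa(H)$ and $U_\kappa(H)$ are within $b_{\mathbf c}(\eta+\kappa/(1-\varepsilon))$ of $\mathbf c^t\boldsymbol\theta$. In particular,*

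$$B(T_{\mathbf c};P_{\boldsymbol\theta})\le b_{\mathbf c}(\eta). \tag{5.1}$$

*Consequently, the same functional $T_{\mathbf c}$ has both of the following properties for all $(\varepsilon,\delta)$.*

(a) *For every design $G$ and all symmetric unimodal $F_{\mathbf x}$,*

$$\sup_{\boldsymbol\theta}B(T_{\mathbf c};P_{\boldsymbol\theta})=\inf_T\sup_{\boldsymbol\theta}B(T;P_{\boldsymbol\theta})=b_{\mathbf c}(\eta),$$

*where $T$ ranges over all functionals.*

(b) *It is Fisher consistent, and at every strict regression law its maximum bias is the smallest among Fisher consistent functionals.*

**PROOF.** Fix $\mathbf v\ne\mathbf 0$ and put $a=\mathbf x^t\mathbf v$. The residual at $\boldsymbol\theta+\mathbf v$ is $e-a$. Given $\mathbf x$, the contribution to $\Delta_{P_{\boldsymbol\theta}}(\boldsymbol\theta+\mathbf v,\mathbf v)$ is $2F_{\mathbf x}(a)-1$ if $a>0$, is $1-2F_{\mathbf x}(a)$ if $a<0$, and is 0 if $a=0$. In each case it equals $q(\mathbf x,\mathbf v)$. Hence

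$$\Delta_{P_{\boldsymbol\theta}}(\boldsymbol\theta+\mathbf v,\mathbf v)=Q(\mathbf v). \tag{5.2}$$

Suppose that $\boldsymbol\theta+\mathbf v\in\mathscr S_\kappa(\boldsymbol\theta)$. Then it is a $\kappa$-median of the line with direction $\mathbf v$. By (3.1) and (5.2),

$$\kappa\ge\Delta_H(\boldsymbol\theta+\mathbf v,\mathbf v)\ge(1-\varepsilon)\{Q(\mathbf v)-\eta\}.$$

Therefore

$$\mathscr S_\kappa(\boldsymbol\theta)\subset\boldsymbol\theta+K\big(\eta+\kappa/(1-\varepsilon)\big).$$

This bounds $l(\boldsymbol\theta)$ and $u(\boldsymbol\theta)$ at the true parameter, and (4.1) transfers the bound to $L_\kappa$ and $U_\kappa$. Parts (a) and (b) follow from (5.1) and Theorem 3.1, because $b_{\mathbf c}(0)=0$ for a strict law. □

**REMARK 5.1.** (i) By Lemma 2.1, at symmetric laws the breakdown point of $T_{\mathbf c}$ is $(1-\lambda_{\mathbf c})/2$ under replacement and $(1-\lambda_{\mathbf c})/(2-\lambda_{\mathbf c})$ under gross errors. The smallest of the first values over $\mathbf c$ is the asymptotic bound of Mili and Coakley. A contrast that is better measured than the rest keeps its own higher value.

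(ii) At symmetric laws, the vector of line-median estimates of the $p$ coefficients is exactly minimax for every weighted maximum norm. This follows by applying Theorems 3.1(a) and 5.1 to the worst coordinate.

### 5.2. *Finite samples, exact fit and efficiency.*

Let $H_n$ denote an empirical law, and put

$$r_n(\alpha)=4\sqrt{\frac{p\log(2n+1)}{n}}+\sqrt{\frac{2\log(2/\alpha)}{n}}.$$

If the $n$ observations are independent with average law $\bar H$, then with probability at least $1-\alpha$,

$$\sup_{\boldsymbol\theta,\mathbf v}|\Delta_{H_n}(\boldsymbol\theta,\mathbf v)-\Delta_{\bar H}(\boldsymbol\theta,\mathbf v)|\le r_n(\alpha). \tag{5.3}$$

To see this, note that $n$ affine functions on $\mathbb R^p$ produce at most $\sum_{k\le p}2^k\binom nk\le(2n+1)^p$ sign vectors. So the integrands of $\Delta$ have at most $N=(2n+1)^{2p}$ restrictions to a sample. Symmetrization and the maximal inequality for a finite class bound the mean of each one-sided supremum by $2\sqrt{2\log N/n}$. The bounded differences inequality, with differences $2/n$, gives the second term [Boucheron, Lugosi and Massart (2013)].

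**THEOREM 5.2.** *Let $\mathbf x_1,\dots,\mathbf x_n$ be a fixed design of rank $p$, with empirical law $G$. In (a) and (b), let the errors be independent with distribution functions $F_{\mathbf x_i}$ as in Definition 2.1.*

(a) *With probability at least $1-\alpha$, simultaneously for all $\mathbf c$, all $m$ and all ways of replacing $m$ observations,*

$$|T_{\mathbf c}-\mathbf c^t\boldsymbol\theta|\le b_{\mathbf c}\big(2m/n+r_n(\alpha)\big).$$

(b) *Suppose that the errors are symmetric and unimodal, and let $b<b_{\mathbf c}(2m/n)$. For every estimator there is a $\boldsymbol\theta$ at which, with probability at least $1/4$, some replacement of $m$ responses causes an error larger than $b$.*

(c) *If $y_i=\mathbf x_i^t\boldsymbol\theta$ for all $i$, then $T_{\mathbf c}=\mathbf c^t\boldsymbol\theta$ after any replacement of fewer than $[(n-M_{\mathbf c}+1)/2]$ observations.*

**PROOF.** (a) Here $\bar H=P_{\boldsymbol\theta}$, and replacing $m$ observations changes $\Delta_{H_n}$ by at most $2m/n$. On the event (5.3), every 0-median for the corrupted sample is thus a $(2m/n+r_n(\alpha))$-median for $P_{\boldsymbol\theta}$. By (5.2), a median $\boldsymbol\theta+\mathbf v$ of a line through $\boldsymbol\theta$ has $Q(\mathbf v)\le 2m/n+r_n(\alpha)$. Now apply (4.1).

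(b) Take $\mathbf v\in K(2m/n)$ with $|\mathbf c^t\mathbf v|>b$. Couple the responses under $\mathbf v$ and $-\mathbf v$ independently, so that the $i$th pair differs with probability $q(\mathbf x_i,\mathbf v)$. The number of differing pairs has mean at most $2m$. A sum of independent indicators whose mean is at most an integer is at most that integer with probability at least $1/2$ [Jogdeo and Samuels (1968)]. On this event some sample is within $m$ replacements of both. At that sample the error exceeds $b$ for one of $\pm\mathbf v$.

(c) Here $2m<n-M_{\mathbf c}$. If $\mathbf c^t\mathbf v\ne0$, at least $n-M_{\mathbf c}-m>m$ unaltered observations have $\mathbf x_i^t\mathbf v\ne0$. Each contributes $1/n$ to $\Delta_{H_n}(\boldsymbol\theta+\mathbf v,\mathbf v)$, which is therefore positive. Hence $l(\boldsymbol\theta)=u(\boldsymbol\theta)=\mathbf c^t\boldsymbol\theta$. □

Part (c) is the contrast form of the exact fit bound in Theorem 3.2 of Mili and Coakley (1996). It is reached here without computing $M$.

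Optimal asymptotic bias is compatible with full efficiency at the model. We use the cross-checking idea of He and Wang (1996); see also Gervini and Yohai (2002). Let $\tilde{\boldsymbol\theta}_n$ be any estimator, for example least squares, and let $\kappa_n=n^{-1/2}\log n$. Define $\tilde T_n$ as the real number in $[L_{\kappa_n}(H_n),U_{\kappa_n}(H_n)]$ nearest to $\mathbf c^t\tilde{\boldsymbol\theta}_n$, or as 0 if there is none.

**THEOREM 5.3.** *Let $p$ be fixed and let the observations be independent with common law $H$.*

(a) *If $H\in\mathscr N_{\varepsilon,\delta}(P_{\boldsymbol\theta})$, then $\limsup|\tilde T_n-\mathbf c^t\boldsymbol\theta|\le b_{\mathbf c}(\eta)$ almost surely. The same holds for $T_{\mathbf c}(H_n)$.*

(b) *Suppose that $H=P_{\boldsymbol\theta}$, that the error densities are uniformly bounded, that $E\|\mathbf x\|<\infty$ and that $\tilde{\boldsymbol\theta}_n-\boldsymbol\theta=O_p(n^{-1/2})$. Then $\tilde T_n=\mathbf c^t\tilde{\boldsymbol\theta}_n$ with probability tending to 1.*

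**PROOF.** (a) Apply (5.3) with $\alpha=n^{-2}$. Almost surely, for large $n$, every $\kappa_n$-median for $H_n$ is a $\kappa_n'$-median for $H$, where $\kappa'_n=\kappa_n+r_n(n^{-2})\to0$. The inclusion in the proof of Theorem 5.1, together with (4.1) and the right-continuity of $b_{\mathbf c}$, gives the claim.

(b) For every $\mathbf v$,

$$|\Delta_H(\tilde{\boldsymbol\theta}_n,\mathbf v)|\le Q(\tilde{\boldsymbol\theta}_n-\boldsymbol\theta)=O_p(n^{-1/2}).$$

Also $r_n(n^{-2})=o(\kappa_n)$. So, with probability tending to 1, $\tilde{\boldsymbol\theta}_n$ is a $\kappa_n$-median for $H_n$ of every line that contains it. It then belongs to $\mathscr S_{\kappa_n}(\boldsymbol\theta')$ for every $\boldsymbol\theta'$, and $L_{\kappa_n}\le\mathbf c^t\tilde{\boldsymbol\theta}_n\le U_{\kappa_n}$. □

### 5.3. *One fit for all contrasts.*

Can the optimal estimates of all contrasts come from a single fitted vector? In this subsection $\varepsilon=0$ and $E\|\mathbf x\|<\infty$. The errors are independent of $\mathbf x$, with a bounded symmetric unimodal density $f$, taken continuous at 0.

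A vector functional $\mathbf T$, which may depend on $G$ and $f$, is called *$\rho$-optimal* if there is a $\delta_0>0$ such that

$$|\mathbf c^t(\mathbf T(H)-\boldsymbol\theta)|\le\rho\,b_{\mathbf c}(2\delta)$$

for all $\mathbf c$, all $\boldsymbol\theta$, all $\delta\le\delta_0$ and all $H\in\mathscr N_{0,\delta}(P_{\boldsymbol\theta})$.

**THEOREM 5.4.** *Under these assumptions, a 1-optimal vector functional exists if and only if $G$ is concentrated on $p$ lines through the origin. For any other design, $\rho$ is bounded below by a constant $\rho_0(G)>1$. For a ring of $p+1\ge3$ equally weighted edges, $\rho\ge2p/(p+1)$.*

**PROOF.** *Sufficiency.* Take the $p$ lines as coordinate axes. Let the $k$th coordinate of $\mathbf T(H)$ be a median of $y/x_k$ given that $\mathbf x$ is a nonzero point of the $k$th axis, or 0 if that event is null. Put $\mathbf v=\mathbf T(H)-\boldsymbol\theta$. Let $g$ be the integrand of $\Delta(\boldsymbol\theta+\mathbf v,\mathbf v)$, set to 0 off the axes. Then $\int g\,dH\le0$, axis by axis, while $\int g\,dP_{\boldsymbol\theta}=Q(\mathbf v)$. By (3.1), $\mathbf v\in K(2\delta)$.

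*A necessary inequality.* Let $\mathbf T$ be $\rho$-optimal, and consider the norm $N(\mathbf v)=E|\mathbf x^t\mathbf v|$. By concavity of $\psi$, the ratio $Q(s\mathbf v)/s$ increases to $2f(0)N(\mathbf v)$ as $s\downarrow0$. By Dini's theorem the convergence is uniform on $\{N=1\}$. Since $Q$ is nondecreasing along rays,

$$\sup_{K(\eta)}N\le\{1+o(1)\}\frac{\eta}{2f(0)}\qquad\text{as }\eta\to0.$$

Taking the supremum over $\mathbf c$ in the dual unit ball of $N$, we obtain

$$N(\mathbf T(H)-\boldsymbol\theta)\le\{1+o(1)\}\,\rho\,\delta/f(0)\qquad\text{for }H\in\mathscr N_{0,\delta}(P_{\boldsymbol\theta}). \tag{5.4}$$

Choose $\boldsymbol\theta_1,\dots,\boldsymbol\theta_J$ and let $\mu(\mathbf x)$ be the median of the numbers $\mathbf x^t\boldsymbol\theta_j$. Let $H_s$ be the law with design $G$ and $y=s\mu(\mathbf x)+e$. Its total variation distance from $P_{s\boldsymbol\theta_j}$ is

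$$E\psi\big(s|\mu(\mathbf x)-\mathbf x^t\boldsymbol\theta_j|/2\big)\le f(0)\,s\,E|\mu(\mathbf x)-\mathbf x^t\boldsymbol\theta_j|.$$

Apply (5.4) to $H_s$ for each $j$, add, divide by $s$ and let $s\downarrow0$. This gives

$$\min_{\mathbf u}\sum_jE|\mathbf x^t\mathbf u-\mathbf x^t\boldsymbol\theta_j|\le\rho\sum_jE|\mu(\mathbf x)-\mathbf x^t\boldsymbol\theta_j|. \tag{5.5}$$

*Necessity.* Change coordinates so that the unit vectors $\mathbf e_1,\dots,\mathbf e_p$ lie in the support of $G$. If $G$ is not concentrated on the axes, some support point has two nonzero coordinates, say the first two. Use the three parameters $\mathbf 0$, $\mathbf e_1$ and $\pm\mathbf e_2$, with the sign chosen so that $\mu\ne0$ at that point.

The function $\mu$ is continuous and vanishes at every $\mathbf e_k$. Hence it is not $G$-almost everywhere equal to a linear function. The median of three numbers is the unique minimizer of the sum of the distances to them. So the minimum on the left of (5.5), which is attained, strictly exceeds the sum on the right. Their ratio is the required $\rho_0(G)>1$.

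*The ring.* The vectors of fitted values on the edges are exactly the vectors in $\mathbb R^{p+1}$ with sum 0. Choose $\boldsymbol\theta_j$ with fitted values $\mathbf e_1-\mathbf e_j$, for $j=1,\dots,p+1$. Then $\mu$ is the vector $\mathbf e_1$, and the sum on the right of (5.5) is 1. Write the fitted values of $\mathbf u$ as $\mathbf e_1-\mathbf z$, so that $\sum z_i=1$. The sum on the left is

$$\frac1{p+1}\sum_i\big(|1-z_i|+p|z_i|\big)\ge\frac1{p+1}\sum_i\{1+(p-1)z_i\}=\frac{2p}{p+1}.\qquad\square$$

The ring computation is the simplex example behind the constant of Bohnenblust (1938). It shows that, under replacement, no vector estimator improves on the factor 2 uniformly over structured designs. Theorem 5.1 removes that factor by letting each contrast have its own estimate.

## 6. Networks.

The bound in Theorem 5.2(a) grows with $p$, and we have no fast general algorithm for $T_{\mathbf c}$. For the networks of Example 2 there is an alternative whose error bound involves only the edges that it uses. In this section the design is fixed and known, and only responses are replaced.

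Suppose that edge $e$ is measured $n_e$ times. Let $C$ be the smallest number of observations on a cut separating $A$ from $B$, so that $C=n-M_{\mathbf c}$.

By the max-flow min-cut theorem [Ford and Fulkerson (1962)], there are paths $\pi_j$ between $A$ and $B$ with integer multiplicities $k_j$ such that $\sum k_j=C$ and each edge $e$ is used at most $n_e$ times. The number of paths is at most the number of edges. Splitting each even $k_j$ into $k_j-1$ and 1, we make all multiplicities odd.

On every edge of $\pi_j$, assign to that path its own block of $k_j$ observations. Change signs so that the true differences along each path add up to $\theta_A-\theta_B$. Let $\ell_j$ be the length of $\pi_j$.

Consider one path, with $k=2h-1$. Let $y_e[i]$ be the $(h+i)$th smallest response in its block on edge $e$, for $|i|\le h-1$. For $0\le i\le h-1$ define

$$Y[i]=\max\sum_e y_e[i_e],\qquad Y[-i]=\min\sum_e y_e[-i_e],$$

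where both extrema are over nonnegative integers $i_e$ with sum $i$. This produces $k$ values for the path.

The *path-median estimator* $T$ is the median of the $C$ values from all paths. After the flow has been found, dynamic programming computes it in $O(n^2)$ operations. When every $k_j=1$ it is the median of the sums along disjoint paths, a familiar device in fault-tolerant communication [Dolev (1982)]. The extrema above are what bring the bias down to the optimum.

**THEOREM 6.1.**

(a) *At every sample, $T$ has breakdown point $[(C+1)/2]/n$, the largest possible for a regression equivariant estimator of $\theta_A-\theta_B$.*

(b) *Let the errors be independent with a common symmetric unimodal density. There is a random variable $R\ge0$, depending only on the uncorrupted errors, with $ER\le5\sum_j\ell_j\sqrt{k_j}$, such that for every $m$ and every replacement of $m$ responses,*

$$|T-(\theta_A-\theta_B)|\le\psi^{-1}\Big(\frac{2m+R}{C}\Big).$$

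By (2.2) and Theorem 5.2(b), the lower bound for all estimators is $\psi^{-1}(2m/C)$. For a fixed graph with proportionally growing replication, $R/C\to0$ in probability, so the two bounds meet.

**PROOF.** The estimator is regression equivariant and changes sign with the responses. We may therefore take $\boldsymbol\theta=\mathbf 0$ and consider only upper bounds. On a given path, let $m_e$ responses be replaced in the block on edge $e$, and put $m'=\sum_e m_e$.

(a) The value $y_e[i]$ stays bounded above if $i\le h-1-m_e$. We claim that $Y[i]$ stays bounded above if $i\le h-1-m'$. For $i\ge0$ this is immediate. For $i<0$ we have

$$\sum_e(m_e-h+1)^+\le(m'-h+1)^+\le|i|,$$

so the minimum defining $Y[i]$ admits a choice with $i_e\ge(m_e-h+1)^+$ for all $e$. This proves the claim.

Thus at most $m$ of the $C$ values can tend to $+\infty$, and $T$ is bounded when $2m<C$. The upper bound on the breakdown point follows from the proof of Theorem 3.1 in Mili and Coakley (1996), with the shift taken along a minimum cut.

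(b) For each block, let $\hat F$ be the empirical distribution function of its uncorrupted errors. Let $d_e$ be the smallest even integer not below $2k\sup|\hat F-F|$. Since $P(\sup|\hat F-F|>s)\le2e^{-2ks^2}$ [Massart (1990)],

$$Ed_e\le\sqrt{2\pi k}+2\le5\sqrt k.$$

Let $R$ be the sum of the $d_e$ over all blocks. On a given path put $\rho_e=d_e+2m_e$ and $\rho=\sum_e\rho_e$.

In the corrupted block, $2\#\{y<z\}-k\ge k\psi(z)-\rho_e$ for all $z$. At $z=y_e[i]$ the left side is at most $2i-1$. Hence

$$k\psi(y_e[i])\le2i-1+\rho_e. \tag{6.1}$$

We claim that

$$Y[i]>0\quad\text{implies}\quad k\psi(Y[i])\le2i-1+\rho. \tag{6.2}$$

The function $\psi$ is nondecreasing, and subadditive on $[0,\infty)$. So $\psi$ of a positive sum is at most the sum of $\psi$ over the positive terms. There are three cases.

1. If $i\ge0$, apply this to the maximizing sum and use (6.1). Every $2i_e+\rho_e$ is nonnegative and at least one term is positive, so (6.2) follows.
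2. If $i<0$ and $2|i|\le\rho$, choose $i_e\le\rho_e/2$ with sum $|i|$. Then $Y[i]\le\sum_e y_e[-i_e]$, every $\rho_e-2i_e$ is nonnegative, and the same argument applies.
3. If $i<0$ and $2|i|>\rho$, choose $i_e\ge\rho_e/2$ with sum $|i|$. By (6.1) every $y_e[-i_e]$ is negative, so $Y[i]<0$.

By (6.2), for $z>0$ the path has at most $\{k-k\psi(z)+\rho\}/2$ values that are at least $z$. If $T=z>0$, at least $C/2$ of all the values are at least $z$. Summing over the paths gives $C\psi(z)\le2m+R$. □

## 7. Discussion and future work.

At symmetric unimodal errors, the effect of reduced position on the attainable bias of a contrast is described completely by (2.1). The breakdown bound of Mili and Coakley is the point at which the worst of these curves becomes infinite. One functional follows each curve exactly, without knowing the design, the errors or the contamination level.

Several limitations should be kept in mind. Theorem 5.2(a) is informative only when $n$ is large compared with $p\log n$. It does not assert that $T_{\mathbf c}$ attains the finite-sample breakdown bound at every sample; we have shown that only for the network estimator. The efficiency in Theorem 5.3 is pointwise, and says nothing about optimality when the contamination is of order $n^{-1/2}$. Theorem 5.4 concerns replacement contamination only.

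Two problems seem worth pursuing. The first is to extend the algorithm of Section 6 to power networks that also carry injection measurements. The second is to find the exact finite-sample risk of a contrast in sparse designs with little replication and independent normal errors, where sampling error and bias are of the same order.
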